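\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\parskip \baselineskip
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{{\left\lVert#1\right\rVert}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On selecting cutting planes by depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poirrier and Yu introduced the depth of a cutting plane and proposed it as a criterion for cut selection. We prove that this criterion works. For every polytope with a full-dimensional mixed-integer hull, repeatedly adding any nearly deepest split cut approaches that hull within $\eps$ after a number of cuts that is polylogarithmic in $1/\eps$. For minimax formulations, into which every bounded mixed-integer set can be put, the number is also polynomial in the input size when the dimension is fixed. On these formulations, depth characterizes efficiency: a selection rule halves the distance to the hull at polynomial intervals if and only if it picks a deep cut at polynomial intervals. Efficacy, the measure that solvers use, has no such guarantee. We give a minimax problem with seven integer variables on which adding the most efficacious of all split cuts runs forever and closes less than one percent of the gap.
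\end{abstract}

\section{Introduction}

An integer programming solver generates many more cutting planes than it can keep, so it gives each cut a score and retains the best ones. The usual score of a cut $\alpha^T x \geq \beta$ is its \emph{efficacy}
\[
\frac{\beta - \alpha^T x^*}{\norm{\alpha}}
\]
at an optimal solution $x^*$ of the linear relaxation~\cite{WS}. The survey of Dey and Molinaro~\cite{DM} stresses how little theory supports this or any other choice. We study a basic form of the question. Is there a measure of the strength of a single cut such that greedily adding strong cuts is guaranteed to solve the problem quickly?

Split cuts~\cite{CKS} are the natural family for which to ask this, since they include Gomory's mixed-integer (GMI) cuts. Let $\M := \Z^p \times \R^{n-p}$ with $p \geq 1$, and let $\bar x$ consist of the first $p$ coordinates of $x$. The mixed-integer hull of a convex set $Q \subseteq \R^n$ is $Q_I := \conv(Q \cap \M)$. For $(\pi,\pi_0) \in \Z^p \times \Z$, we write $Q^{(\pi,\pi_0)}$ for the convex hull of the points of $Q$ that satisfy the disjunction $\pi^T \bar x \leq \pi_0 \vee \pi^T \bar x \geq \pi_0+1$. A split cut is an inequality valid for one of these sets, and the split closure $Q^1$ is their intersection.

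With continuous variables, no finite number of split cuts need reach the hull~\cite{CKS}. Convergence in the limit was established by Owen and Mehrotra~\cite{OM}, who cut off all near-optimal vertices, and by Del Pia and Weismantel~\cite{DW}, who iterate the closure. Basu, Conforti, Di Summa and Jiang~\cite{BCDJ} gave a polynomial split-cut algorithm in the plane. Recently, Bhardwaj and Narayanan constructed a split proof of polynomial length for the hull of a pure integer program in any fixed dimension~\cite{BN1}, and showed that the split rank of such a program is polynomial in all dimensions~\cite{BN2}. These results either add whole families of cuts or build each cut by a special procedure. They do not say how to judge a cut that a generator hands to us. On the negative side, the planar algorithm of~\cite{BCDJ} can fail to converge if its cuts are replaced by the strongest ones from the same disjunctions, and Turner et al.~\cite{TKSW} and Cheng and Basu~\cite{CB} exhibit prescribed pools of cuts on which common scores choose badly.

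Poirrier and Yu~\cite{PY} proposed a score that does not refer to $x^*$. The \emph{depth} of a cut is the largest distance to the boundary of the relaxation among the points that it removes. They showed that depth can be computed by linear programming, and that a split cut of a full-dimensional set has depth at most $1/\norm{\pi}$. They argued that depth should be a good guide to cut selection, and left that claim to future experiments.

We prove a precise version of their claim. Section~\ref{sect:depth} collects the definitions, including that of minimax polytopes, in which a single continuous variable measures the violation of the constraints. In Section~\ref{sect:bounds}, we complement the upper bounds of~\cite{PY} with a lower bound that holds in every dimension: a convex set either is close to an integral set, or admits a split cut that is violated by a comparable amount. On minimax polytopes, the deepest split cut is therefore always within a factor $O(np^3)$, times a logarithm, of the depth of the whole hull. Section~\ref{sect:select} contains the main result. A bounded number of deep cuts halves the distance to the hull, regardless of which deep cuts are chosen and of what other cuts are added. Conversely, the distance cannot be halved quickly without a deep cut. For minimax polytopes of fixed dimension, all these bounds are polynomial, so depth characterizes the selection rules that converge at polynomial speed. In Section~\ref{sect:vertex}, we show that selection by efficacy does not converge on this same class, even with exact separation over all split cuts. Neither does selection by the cheap corner approximation of depth suggested in~\cite{PY}. Section~\ref{sect:conclusion} lists some open questions.

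\section{Depth}
\label{sect:depth}

All norms are Euclidean unless indicated otherwise. We denote by $B$ the closed unit ball and by $B(x,r)$ the ball of radius $r$ centered in $x$. The first definition is from~\cite{PY}, restricted to the full-dimensional case.

\begin{definition}
Let $Q \subseteq \R^n$ be a full-dimensional closed convex set. For $x \in Q$ and $S \subseteq Q$, we let
\[
\depth_Q(x) := \sup\{ r : B(x,r) \subseteq Q \}, \qquad
\depth_Q(S) := \sup\{ \depth_Q(x) : x \in Q \setminus S \},
\]
with $\depth_Q(Q) := 0$. The depth of an inequality $\alpha^T x \geq \beta$ is $\depth_Q(\alpha,\beta) := \depth_Q(\{x \in Q : \alpha^T x \geq \beta\})$.
\end{definition}

When $Q$ is compact, $\depth_Q(Q^1)$ is the supremum of the depths of its split cuts. We compare depth with two other quantities. The \emph{violation} $\viol_Q(\alpha,\beta)$ is the largest efficacy of the cut at a point of $Q$. The distance of Dey, Molinaro and Wang~\cite{DMW} is $d(S,Q) := \max_{x \in Q} \dist(x,S)$.

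\begin{proposition}
\label{prop:chain}
Let $Q$ be a compact convex set of diameter at most $D$ that contains $B(y,r)$, with $r>0$. Let $\alpha^T x \geq \beta$ be satisfied by $y$ and violated by some point of $Q$, and let $Q' := \{x \in Q : \alpha^T x \geq \beta\}$. Then
\[
\depth_Q(\alpha,\beta) \leq \viol_Q(\alpha,\beta) \leq d(Q',Q) \leq \frac{D}{r} \depth_Q(\alpha,\beta).
\]
\end{proposition}
\begin{proof}
If $x$ is cut off and $B(x,s) \subseteq Q$, then the efficacy at $x - s\alpha/\norm{\alpha} \in Q$ exceeds $s$. This gives the first inequality, and the second is clear. Let $\lambda := \depth_Q(\alpha,\beta)$ and $x \in Q$. If $\lambda \geq r$, then $\dist(x,Q') \leq \norm{x-y} \leq D\lambda/r$. Otherwise, for $\lambda/r < \tau \leq 1$, the point $x + \tau(y-x)$ has depth at least $\tau r > \lambda$. It thus belongs to $Q'$, and $\dist(x,Q') \leq \tau D$.
\end{proof}

Our bounds also depend on how the formulation treats points that are almost feasible.

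\begin{definition}
Let $P$ be a polytope with $P_I \neq \emptyset$. We define $\kappa(P)$ as the smallest $\kappa \geq 1$ such that $\dist(z,P_I) \leq \kappa \dist(z,P)$ for all $z \in \M$.
\end{definition}

This number is finite. Indeed, let $D$ be the diameter of $P$. If $\dist(z,P) \geq 1$, the ratio of the two distances is at most $1+D$. The other points $z \in \M$ lie in finitely many affine spaces $F$ on which $\bar x$ is constant. If $F$ misses $P$, then $\dist(z,P)$ is bounded away from zero on $F$. If $F$ meets $P$, then Hoffman's theorem~\cite{Hoffman} bounds $\dist(z,P \cap F)$ by a multiple of $\dist(z,P)$, and $P \cap F \subseteq P_I$.

In general, $\kappa$ and $D/r$ can be exponential in the input size. We now describe a class of formulations in which both are small.

\begin{definition}
Let $U \geq 1$ be an integer and let $f(x) := \max_i (a_i^T x - b_i)$, where $a_i \in \R^n$ and $\norm{a_i} \leq 1$. The associated \emph{minimax polytope} is
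\[
\hat P := \{ (x,t) \in \R^{n+1} : \norm{x}_\infty \leq U, \; f(x) \leq t \leq f(0) + (n+2)U \}.
\]
The first $p$ coordinates of $x$ are integer, and $t$ is continuous. The \emph{minimax problem} is to minimize $t$ over the mixed-integer points of $\hat P$.
\end{definition}

The upper bound on $t$ only serves to make $\hat P$ bounded. After scaling its rows, any system $Ax \leq b$ in bounded variables defines a minimax problem, whose optimal value is at most zero exactly when the system has a mixed-integer solution.

\begin{proposition}
\label{prop:minimax}
A minimax polytope has diameter at most $(2n+3)U$, its hull $\hat P_I$ contains a ball of radius $U$, and $\kappa(\hat P) \leq 3$.
\end{proposition}
\begin{proof}
Let $t_{\max} := f(0)+(n+2)U$. On the box $[-U,U]^n$, we have $|f(x)-f(0)| \leq nU$. The squared diameter is thus at most $4nU^2 + (2n+2)^2U^2 \leq (2n+3)^2U^2$. The vertices of the cube $[-U,U]^n \times [t_{\max}-2U, t_{\max}]$ are mixed-integer points of $\hat P$, which gives the ball.

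Now let $(x,t)$ be a mixed-integer point, and let $(x',t') \in \hat P$ be at distance $\delta$ from it. The projection $x''$ of $x$ on the box belongs to $\M$, and $\norm{x''-x'} \leq \delta$. Since $f$ is $1$-Lipschitz, $(x'', \min\{t'+\delta, t_{\max}\})$ is a mixed-integer point of $\hat P$. It lies within $(1+\sqrt 2)\delta$ of $(x,t)$.
\end{proof}

\section{Lower bounds on the depth of split cuts}
\label{sect:bounds}

\subsection{General convex sets}

To find a strong split cut, we look for a point that is both good for some objective and shallow in the relaxation. The plan of combining a barrier function with Banaszczyk's transference theorem is that of Bhardwaj and Narayanan~\cite{BN2}, who apply it to the logarithmic barrier of a pure integer system in order to bound its rank. We use an affine-invariant version of depth as the barrier, in which balls are replaced by ellipsoids (see also~\cite{KT}). The resulting bound involves neither the number of constraints nor the number of continuous variables.

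For an interior point $y$ of a convex body $K \subseteq \R^p$, we let
\[
g(y) := \max\{ |\det T|^{1/p} : T \in \R^{p \times p}, \; y + TB \subseteq K \}.
\]
Shrinking an ellipsoid slightly leaves room to translate it, so $g$ is continuous on the interior of $K$.

\begin{lemma}
\label{lemma:john}
Let $T$ attain $g(y^*)$. There exist unit vectors $u_i$ and positive weights $\lambda_i$ with $\sum_i \lambda_i = 1$ and $\sum_i \lambda_i u_i u_i^T = I/p$, such that the functions $v_i(y) := u_i^T T^{-1}(y-y^*)$ are at most one on $K$, and every interior point $y$ satisfies
\[
\ln g(y) \leq \ln g(y^*) + \sum_i \lambda_i \ln(1 - v_i(y)).
\]
\end{lemma}
\begin{proof}
By an affine change of coordinates, we assume that $y^*=0$ and $T=I$. Then $B$ is the ellipsoid of largest volume in $K \cap -K$. John's theorem~\cite{Ball} provides unit vectors $u_i$ on the boundary of $K \cap -K$ and weights with the two stated properties. After changing signs, each $u_i$ is on the boundary of $K$. Since $B \subseteq K$, the supporting inequality at $u_i$ is $u_i^T y \leq 1$.

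Let $y + SB \subseteq K$ with $S$ nonsingular. Then $\norm{S^T u_i} \leq 1 - v_i(y)$. Diagonalizing $SS^T$ and using the concavity of the logarithm, we get $\ln \norm{S^T u_i}^2 \geq u_i^T \ln(SS^T) u_i$. The average of the right-hand sides, with weights $\lambda_i$, is $\frac{2}{p} \ln |\det S|$.
\end{proof}

\begin{lemma}
\label{lemma:ban}
Let $T$ be nonsingular and assume that $y^* + TB$ contains no point of $\Z^p$. Then there is a disjunction $(\pi,\pi_0)$ with $\norm{T^T\pi} \leq 3p$ such that $\norm{T^{-1}(y-y^*)} \geq \frac{1}{6p}$ for every $y \in \R^p$ that satisfies it.
\end{lemma}
\begin{proof}
We use Banaszczyk's theorem~\cite[Theorem~2.3]{Ban} in the form of~\cite[Lemma~2]{BN2}: for every full-rank lattice $\mathcal{L} \subseteq \R^p$ and every $w \notin \mathcal{L}$, there is a nonzero $u$ in the dual lattice with $\dist(u^T w, \Z) \geq \norm{u} \dist(w,\mathcal{L})/(6p)$. Taking $\mathcal{L} = T^{-1}\Z^p$ and $w = T^{-1}y^*$, we obtain a nonzero $\pi \in \Z^p$ with $\dist(\pi^T y^*,\Z) \geq \norm{T^T\pi}/(6p)$. In particular, $\norm{T^T \pi} \leq 3p$. Let $\pi_0 := \lfloor \pi^T y^* \rfloor$. If $y$ satisfies the disjunction, then
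\[
\dist(\pi^T y^*,\Z) \leq |\pi^T(y-y^*)| \leq \norm{T^T\pi} \, \norm{T^{-1}(y-y^*)}. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:deep}
Let $Q \subseteq \R^n$ be a nonempty compact convex set of diameter at most $D$, and let $\eps > 0$. Then either $Q \subseteq (Q+\eps B)_I + \eps B$, or $Q$ has a split cut, from a disjunction with $\norm{\pi} \leq 6p^{3/2}/\eps$, whose violation is at least
\[
\frac{\eps}{648 \, p^3 \ln(3 + D/\eps)}.
\]
\end{theorem}
\begin{proof}
Suppose that the inclusion fails. By separation, there is a unit vector $c$ such that, with $h := \min_{x \in Q} c^T x$, the set
\[
C := \{ x \in Q + \eps B : c^T x \leq h + \eps \}
\]
contains no point of $\M$. Its projection $K := \{\bar x : x \in C\}$ then contains no point of $\Z^p$. Let $Q' := \{x \in Q : c^T x \leq h + \eps/2\}$. For $x \in Q'$, we have $B(x,\eps/2) \subseteq C$, hence $\eps/2 \leq g(\bar x) \leq D/2 + \eps$.

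We set $\mu := \eps/(4\ln(3+D/\eps))$, and let $x^*$ minimize $c^T x + \mu \ln g(\bar x)$ over $Q'$. Comparing $x^*$ with a minimizer of $c^T x$ gives $c^T x^* \leq h + \eps/4$. We apply Lemmas~\ref{lemma:john} and~\ref{lemma:ban} at $y^* = \bar x^*$. By the choice of $x^*$,
\begin{equation}
\label{eq:opt}
c^T(x-x^*) + \mu \sum_i \lambda_i \ln(1-v_i(\bar x)) \geq 0 \qquad \text{for all } x \in Q'.
\end{equation}
Since $v_i \leq 1$ on $B(\bar x^*,\eps/2)$, the gradient of $v_i$ has norm at most $2/\eps$. Together with the identity
\begin{equation}
\label{eq:iso}
\sum_i \lambda_i v_i(y)^2 = \frac{1}{p}\norm{T^{-1}(y-y^*)}^2,
\end{equation}
this shows that $T^{-1}$ has operator norm at most $2\sqrt p/\eps$, so $\norm{\pi} \leq 6p^{3/2}/\eps$.

Define $\alpha$ by $\alpha^T(x-x^*) = c^T(x-x^*) - \mu \sum_i \lambda_i v_i(\bar x)$. Then $\norm{\alpha - c} \leq 2\mu/\eps \leq 1/2$. With $\delta := 1/(6p)$ and $\gamma := \mu\delta^2/(3p)$, we claim that
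\begin{equation}
\label{eq:cut}
\alpha^T(x-x^*) \geq \gamma
\end{equation}
holds for every $x \in Q$ that satisfies the disjunction. Move from $x^*$ towards $x$, and stop at the first point $x'$ where $\norm{T^{-1}(\bar x'-\bar x^*)} = \delta$ or $c^T x' = h+\eps/2$. By Lemma~\ref{lemma:ban}, this happens no later than at $x$. We have $x' \in Q'$ and $|v_i(\bar x')| \leq \delta$ for all $i$.

In the first case, we use $\ln(1-v) \leq -v - v^2/3$, valid for $|v| \leq 1/2$. Then \eqref{eq:opt} and \eqref{eq:iso} give $\alpha^T(x'-x^*) \geq \gamma$. In the second case, $\alpha^T(x'-x^*) \geq \eps/4 - \mu\delta \geq \mu(1-\delta) \geq \gamma$. Since $x-x^*$ is a multiple of $x'-x^*$ by a factor of at least one, the claim follows.

Thus \eqref{eq:cut} is a split cut. Its efficacy at $x^*$ is $\gamma/\norm{\alpha} \geq 2\gamma/3$, which is the stated bound.
\end{proof}

\subsection{Polytopes}

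For the rest of this section and in Section~\ref{sect:general}, $P \subseteq \R^n$ is a polytope of diameter at most $D$ whose hull $P_I$ contains a ball of radius $r > 0$, and $\kappa \geq \kappa(P)$.

\begin{corollary}
\label{cor:deep}
Let $Q$ be a compact convex set with $P_I \subseteq Q \subseteq P$, and assume that $\Delta := d(P_I,Q) > 0$. Then
\[
\Delta \geq \depth_Q(P_I) \geq \depth_Q(Q^1) \geq \frac{r}{D} \cdot \frac{\Delta}{1944 \, \kappa \, p^3 \ln(3+3\kappa D/\Delta)}.
\]
\end{corollary}
\begin{proof}
Every point outside $P_I$ is removed by a valid inequality, whose violation on $Q$ is at most $\Delta$. Proposition~\ref{prop:chain} gives the first inequality, and the second follows from $P_I \subseteq Q^1$. Let $\eps := \Delta/(3\kappa)$. Every mixed-integer point of $Q + \eps B$ is within $\kappa\eps$ of $P_I$, so the inclusion in Theorem~\ref{thm:deep} would imply $\Delta \leq (\kappa+1)\eps < \Delta$. The theorem therefore provides a split cut, and Proposition~\ref{prop:chain} bounds its depth.
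\end{proof}

By Proposition~\ref{prop:minimax}, the depth of the hull of a minimax polytope exceeds that of the split closure by a factor of at most $O(np^3\ln(3+D/\Delta))$. This remains true after any valid cuts have been added. In contrast, the split closure can be arbitrarily weak when its strength is measured by the bounds that it yields~\cite{BBCM}.

\section{Selecting cuts by depth}
\label{sect:select}

\subsection{General polytopes}
\label{sect:general}

\begin{definition}
A \emph{run} on $P$ is a sequence $Q_0 := P$, $Q_{k+1} := \{x \in Q_k : \alpha_k^T x \geq \beta_k\}$, in which every cut is valid for $P_I$. We write $\Delta_k := d(P_I,Q_k)$. For $0 < \rho \leq 1$, cut $k$ is \emph{$\rho$-deep} if
\[
\depth_{Q_k}(\alpha_k,\beta_k) \geq \rho \, \depth_{Q_k}(Q_k^1).
\]
\end{definition}

The cuts of a run may come from any family. For $\rho < 1$, a $\rho$-deep split cut exists at every iteration. Note that $\Delta_k$ bounds the integrality gap of $Q_k$ for every objective of unit norm.

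A deep cut need not decrease $\Delta_k$, and the number of facets of $Q_k$ keeps growing. We therefore count cuts by their slacks at the vertices of $P_I$, which do not change. Grouping slacks into geometric ranges is an idea that we borrow from the vertex count of~\cite{CHKM}. Let $N$ be the number of vertices of $P_I$.

\begin{lemma}
\label{lemma:count}
Let $\Delta > 0$ and $0 < \theta \leq 1$. In any run, the number of indices $k$ with $\Delta_k \leq \Delta$ and $\viol_{Q_k}(\alpha_k,\beta_k) \geq \theta\Delta$ is at most
\[
\left( \frac{13 \sqrt n \, N \ln(3+D/\Delta)}{\theta} \right)^{n+1}.
\]
\end{lemma}
\begin{proof}
We only consider such indices. Scale the cuts so that $\norm{\alpha_k}=1$, and let $\sigma_k(x) := \Delta + \alpha_k^T x - \beta_k$. Choose $x_k \in Q_k$ with $\sigma_k(x_k) \leq (1-\theta)\Delta$. Every vertex $v$ of $P_I$ satisfies the cut and is within $D$ of $x_k$, so $\Delta \leq \sigma_k(v) \leq \Delta + D$. For each cut, we record which of the following conditions hold:
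\begin{align*}
\sigma_k(v) &\geq \Delta(1+\theta/4)^i && \text{for all vertices $v$ and } 1 \leq i \leq 5\ln(3+D/\Delta)/\theta, \\
(\alpha_k)_l &\geq -1 + i\theta/(4\sqrt n) && \text{for } 1 \leq l \leq n \text{ and } 1 \leq i \leq 8\sqrt n/\theta.
\end{align*}
These are linear inequalities in $(\alpha_k,\beta_k) \in \R^{n+1}$. If there are $H$ of them, then the number of possible records is at most $\sum_{i \leq n+1} \binom{H}{i} \leq (H+1)^{n+1}$. Since $N \geq n+1$, this is at most the stated bound.

It remains to show that two cuts $j<k$ cannot have the same record. If they do, then $\norm{\alpha_j - \alpha_k} \leq \theta/4$. Moreover, $\ln(1+\theta/4) \geq \theta/5$, so the thresholds cover the whole range of $\sigma_k(v)$, and $\sigma_j \leq (1+\theta/4)\sigma_k$ at every vertex of $P_I$. The same inequality then holds on all of $P_I$. Write $x_k = y + e$ with $y \in P_I$ and $\norm{e} \leq \Delta$. We have $\sigma_k(y) = \sigma_k(x_k) - \alpha_k^T e \leq 2\Delta$, and therefore
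\[
\sigma_j(x_k) = \sigma_j(y) + \alpha_j^T e
\leq \sigma_k(y) + \frac{\theta\Delta}{2} + \alpha_k^T e + \frac{\theta\Delta}{4}
= \sigma_k(x_k) + \frac{3\theta\Delta}{4} < \Delta.
\]
So $x_k$ violates cut $j$, which contradicts $x_k \in Q_k$.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider any run on $P$ and two indices $j<k$ with $\Delta_j > 0$. Let $\Lambda := \ln(3 + 6\kappa D/\Delta_j)$.
\begin{enumerate}
\item[(a)] If the number of $\rho$-deep cuts among the cuts $j,\ldots,k-1$ exceeds
\[
\left( 6 \cdot 10^4 \, \sqrt n \, p^3 \cdot \frac{\kappa D}{r} \cdot \frac{N \Lambda^2}{\rho} \right)^{n+1},
\]
then $\Delta_k \leq \Delta_j/2$.
\item[(b)] If $\Delta_k \leq \Delta_j/2$, then one of the cuts $j,\ldots,k-1$ is $\rho$-deep for
\[
\rho = \frac{r}{2D(k-j)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $\Delta_k > \Delta_j/2$. Then $\Delta_j/2 < \Delta_i \leq \Delta_j$ for $j \leq i < k$. By Corollary~\ref{cor:deep}, each $\rho$-deep cut in this range has depth at least $\theta\Delta_j$, where
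\[
\theta := \frac{\rho \, r}{3888 \, \kappa \, p^3 D \Lambda}.
\]
By Proposition~\ref{prop:chain}, its violation is at least as large. Lemma~\ref{lemma:count} with $\Delta = \Delta_j$ shows that the number of these cuts does not exceed the stated bound.

(b) By the triangle inequality and Proposition~\ref{prop:chain},
\[
\Delta_i - \Delta_{i+1} \leq d(Q_{i+1},Q_i) \leq \frac{D}{r}\depth_{Q_i}(\alpha_i,\beta_i).
\]
Summing over $j \leq i < k$, we find a cut of depth at least $r\Delta_j/(2D(k-j))$. Finally, $\depth_{Q_i}(Q_i^1) \leq \Delta_i \leq \Delta_j$.
\end{proof}

\begin{corollary}
\label{cor:rate}
If all the cuts of a run are $\rho$-deep, then $\Delta_k \leq \eps$ after $O(\log^{2n+3}(1/\eps))$ cuts as $\eps \to 0$, where the constant depends only on $P$ and $\rho$.
\end{corollary}
\begin{proof}
Since $\Delta_0 \leq D$, it takes $O(\log(1/\eps))$ halvings to reach $\eps$. During each of them, $\Lambda = O(\log(1/\eps))$.
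\end{proof}

The proof only compares a cut with the split cut of Theorem~\ref{thm:deep}. Hence Corollary~\ref{cor:rate} still holds if we compete only against disjunctions with $\norm{\pi} \leq 18\kappa p^{3/2}/\eps$. Poirrier and Yu showed that large coefficients give shallow cuts. We see that moderate coefficients are also sufficient, at every rank.

\subsection{Minimax polytopes}

We now fix $n$ and consider rational minimax polytopes $\hat P \subseteq \R^{n+1}$ of input size $L$. By Proposition~\ref{prop:minimax}, we can take $\kappa = 3$ and $D/r = 2n+3$.

The number $N$ is polynomial in $L$, by a standard argument. Scale the constraints to integer data, and let $q$ be the product of the absolute values of all nonzero subdeterminants of the constraint matrix. Since $n$ is fixed, $\log q$ is polynomial in $L$. A vertex of $\hat P_I$ is a vertex of a polytope obtained by fixing the integer variables, so its coordinates are multiples of $1/q$. Multiplying the continuous variables by $q$ thus turns $\hat P_I$ into a pure integer hull. Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} showed that, in fixed dimension, such a hull has polynomially many vertices.

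A \emph{selection rule} is any way of assigning a run to each rational minimax polytope. In the next statement, ``polynomial'' means bounded by a fixed polynomial in $L$ and $\log(2+1/\Delta_j)$.

\begin{corollary}
\label{cor:char}
For fixed $n$, the following properties of a selection rule are equivalent.
\begin{enumerate}
\item[(i)] Whenever $\Delta_j>0$, we have $\Delta_k \leq \Delta_j/2$ for some $k$ such that $k-j$ is polynomial.
\item[(ii)] Whenever $\Delta_j>0$, some cut $k \geq j$ is $\rho$-deep, where $k-j$ and $1/\rho$ are polynomial.
\end{enumerate}
A rule with these properties reaches $\Delta_k \leq \eps$ after a number of cuts that is polynomial in $L$ and $\log(2+1/\eps)$. This applies in particular to every rule that always adds a split cut of at least half the largest depth.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(b) shows that (i) implies (ii). For the converse, note that $\log(2+1/\Delta_i)$ exceeds $\log(2+1/\Delta_j)$ by at most a constant as long as $\Delta_i > \Delta_j/2$. Until the distance is halved, (ii) therefore provides deep cuts at polynomial intervals, with a uniform polynomial bound on $1/\rho$. By Theorem~\ref{thm:main}(a), polynomially many of them suffice. The last claims follow because $\log D$ is polynomial in $L$.
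\end{proof}

The restriction to minimax polytopes only prescribes where depth is measured. Let $P = \{x \in \R^n : Ax \leq b\}$ be any rational polytope, whose hull may be lower-dimensional or empty. Choose $U$ of polynomial size with $P \subseteq [-U,U]^n$, scale the rows to norm at most one, and append the row $0^T x \leq 0$. The resulting minimax polytope $\hat P$ has $t \geq 0$, and its section at $t=0$ is $P$.

\begin{corollary}
\label{cor:any}
Fix $n$, and consider a run of $\frac12$-deep split cuts on $\hat P$. Setting $t=0$ in its cuts gives a sequence of split cuts for $P$ and its successive relaxations. After a number of cuts that is polynomial in the size of $(A,b)$ and in $\log(2+1/\eps)$, every point of the relaxation is within $\eps$ of $P_I$. If $P_I$ is empty, the relaxation is empty after polynomially many cuts.
\end{corollary}
\begin{proof}
An inequality that is valid on both sides of a disjunction remains so on the section $t=0$. Assume that $\Delta_k \leq \eps' < 1/q$, and let $(x,0) \in Q_k$. There is a point $y \in \hat P_I$ within $\eps'$ of $(x,0)$. Write $y$ as a convex combination of vertices of $\hat P_I$. Those with $t>0$ have $t \geq 1/q$, so their total weight is at most $q\eps' < 1$. The others belong to $P_I \times \{0\}$. Hence $P_I \neq \emptyset$ and $\dist(x,P_I) \leq (1+qD)\eps'$. We conclude by applying Corollary~\ref{cor:char} with $\eps' = \min\{\eps,1/2\}/(q+qD)$.
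\end{proof}

\subsection{Finding deep cuts}

In fixed dimension, a deep cut can also be found in polynomial time. We use the algorithm of~\cite[Theorem~1.6]{BN1}, which in fixed dimension either certifies that a rational point is in the split closure of a rational polyhedron, or returns a violated inequality valid for that closure.

Write the current relaxation as $Q = \{x \in \R^n : a_i^T x \geq b_i \text{ for all } i\}$, and let
\[
Q[\lambda] := \{x : a_i^T x \geq b_i + \lambda\norm{a_i}_1 \text{ for all } i\}.
\]
This polytope contains all points of depth at least $\sqrt n \lambda$, and only points of depth at least $\lambda$. Starting with $\lambda \geq D$, we halve $\lambda$ until some vertex $y$ of $Q[\lambda]$ is separated from $Q^1$ by an inequality $\alpha^T x \geq \beta$. Then $Q[2\lambda] \subseteq Q^1$, so $\depth_Q(Q^1) \leq 2\sqrt n\lambda$.

The point $y - \lambda\alpha/(2\norm{\alpha})$ has depth at least $\lambda/2$, and the cut has efficacy greater than $\lambda/2$ there. This margin lets us round $\alpha$ and relax $\beta$ so that the cut stays valid for $Q^1$, still removes that point, and has size polynomial in $L$ and $\log(2+1/\lambda)$. The result is $\rho$-deep with $\rho = 1/(4\sqrt n)$. As long as $\Delta_k > \eps$, Corollary~\ref{cor:deep} bounds $\lambda$ from below, so coefficient sizes stay polynomial throughout the run.

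\section{Selecting cuts at the optimal vertex}
\label{sect:vertex}

We now consider two rules that look only at an optimal vertex of the current relaxation $Q_k$. The \emph{efficacy rule} adds the split cut of $Q_k$ with the largest efficacy at that vertex. The \emph{corner rule} takes the cone $C_k$ defined by the tight constraints, and adds the split cut of $C_k$ with the largest depth with respect to $C_k$. This depth has a closed form~\cite{PY}.

Our instance embeds a higher-dimensional variant of the pyramid of Cook, Kannan and Schrijver~\cite{CKS} into a problem with a much larger gap. Its integer variables are $x_1,\ldots,x_7$. We abbreviate $x_8 := 4 - x_1 - \cdots - x_7$, read the indices of $x$ modulo $8$, and write $x(J) := \sum_{j \in J} x_j$. Define
\[
\omega_j := 10^4 \, (5/4)^{j-1} \quad (1 \leq j \leq 7), \qquad
\omega_{j+7} := \frac{\omega_j + \cdots + \omega_{j+6}}{3} \quad (j \geq 1).
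\]
We have $\omega_8/\omega_7 = 1.317\ldots$, and every later ratio $\omega_{j+1}/\omega_j$ is a weighted average of the seven preceding ones. Thus
\begin{equation}
\label{eq:ratio}
5/4 \leq \omega_{j+1}/\omega_j \leq 4/3 \qquad \text{for all } j.
\end{equation}
Let $\hat P$ be the minimax polytope given by $U=4$ and
\[
f(x) := \max\left\{ \max_{1 \leq j \leq 8} \left( -\frac{x_j}{\omega_j} \right), \; \max_{J \subseteq \{1,\ldots,8\}, \, |J|=4} \frac{x(J) - 3.96}{2} \right\}.
\]
If eight integers sum to $4$, then the largest four sum to at least $4$: either each of them is at least one, or the other four are nonpositive. So the optimal value is $1/50$, attained by any binary vector with four ones.

Let $Q_k$ be obtained from $\hat P$ by adding $t \geq -x_j/\omega_j$ for $9 \leq j \leq k+8$. We will show that both rules generate this sequence. Fix $k$, and call the indices $k+1,\ldots,k+8$ \emph{active}. Set $h := 1/\omega_{k+8} < 10^{-4}$ and $\xi_j := h\omega_j$ for active $j$. The recurrence gives $\sum_j \xi_j = 4$. By \eqref{eq:ratio}, the smallest entry $m := \xi_{k+1}$ satisfies $0.13 < m < 0.21$, all other entries are at least $5m/4$, and
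\[
\xi(J) \leq 1 + 0.8 + 0.64 + 0.512 = 2.952 \qquad \text{whenever } |J|=4.
\]
The eight active constraints say that $t \geq \psi(x) := -h \min_j x_j/\xi_j$. Adding them up with weights $\xi_j$ shows that $\psi \geq -h$, with equality only at $\xi$. On the region
\[
R := \{ x : x_j \geq 0 \text{ for all } j, \; x(J) \leq 3.955 \text{ whenever } |J|=4 \},
\]
they imply all the other lower bounds on $t$. Hence $(x,\psi(x)) \in Q_k$ for $x \in R$. The unique optimal solution over $Q_k$ is $v := (\xi,-h)$, and only the active constraints are tight there.

Let $\chi(a) := (1-a)/(1-a/4)$. On $[0,1]$, we have $\chi \leq 1$ and $\chi' \leq -3/4$. Moreover, $\chi(m) > 0.83$.

\begin{lemma}
\label{lemma:chord}
Let $(\pi,\pi_0)$ be a disjunction that $v$ violates, other than $x_{k+1} \leq 0 \vee x_{k+1} \geq 1$. Then $(\xi,-h+\tau h) \in Q_k^{(\pi,\pi_0)}$ for some $0 \leq \tau \leq \chi(m) - 0.02$.
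\end{lemma}
\begin{proof}
We write the disjunction in all eight coordinates. Negating $\pi$ or adding an integer multiple of the all-ones vector, with the corresponding change in $\pi_0$, leaves it the same. We may therefore assume that $0 < a := \pi^T\xi < 2$. Let $\varphi \in (0,1)$ be the fractional part of $a$, and let
\[
S := \{j : \pi_j \geq 1\}, \quad s := \xi(S), \quad A^+ := \sum_{j \in S} \pi_j\xi_j, \quad A^- := -\sum_{j \notin S} \pi_j\xi_j.
\]
Then $0 < s < 4$, $s \leq A^+$, $A^- \geq 0$ and $a = A^+ - A^-$. Define $e_j := (1-s/4)\xi_j$ for $j \in S$, and $e_j := -(s/4)\xi_j$ for $j \notin S$. The entries of $e$ sum to zero, and
\[
G := \pi^T e = (1-s/4)A^+ + (s/4)A^- = A^+ - as/4.
\]
In particular, $G \geq (1-s/4)A^+$ and $G \geq (1-a/4)A^+$. The points
\begin{equation}
\label{eq:chord}
x^0 := \xi - \frac{\varphi}{G} \, e, \qquad x^1 := \xi + \frac{1-\varphi}{G} \, e
\end{equation}
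satisfy the disjunction, and $\xi = (1-\varphi)x^0 + \varphi x^1$. We have
\[
\min_j \frac{x^0_j}{\xi_j} = 1 - \frac{\varphi(1-s/4)}{G} \geq 0, \qquad
\min_j \frac{x^1_j}{\xi_j} = 1 - \frac{(1-\varphi)s}{4G} \geq 0,
\]
because $A^+ \geq \varphi$ and $G \geq s/2$. Also, $|e(J)| \leq s(1-s/4) \leq G$ for every $J$, so $x^0(J)$ and $x^1(J)$ are at most $3.952$ when $|J|=4$. Both points are thus in $R$. Averaging $(x^0,\psi(x^0))$ and $(x^1,\psi(x^1))$ shows that $(\xi,-h+\tau h) \in Q_k^{(\pi,\pi_0)}$, where
\[
\tau := \frac{\varphi(1-\varphi)}{G} \leq \frac{\varphi(1-\varphi)}{(1-a/4)A^+}.
\]
If $a>1$, then $(1-a/4)A^+ \geq 3/4$ and $\tau \leq 1/3$. If $a<1$, then $\tau \leq \chi(a) \, a/A^+$, and three cases remain.
\begin{itemize}
\item If $a \geq 5m/4$, then $\tau \leq \chi(m) - 3m/16 < \chi(m) - 0.02$.
\item If $a < 5m/4$ and $A^- > 0$, then $A^- \geq m$, so $\tau \leq a/(a+m) \leq 5/9$.
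\item If $a < 5m/4$ and $A^- = 0$, then $\pi \geq 0$, and $\pi$ must be the unit vector of index $k+1$. This is the excluded disjunction. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:efficacy}
On the above minimax problem, the efficacy rule and the corner rule both generate the infinite sequence $Q_0,Q_1,\ldots$, and there are no ties in the choice of the vertex or of the cut. The optimal value is $1/50$, whereas the lower bound starts above $-10^{-4}$ and stays negative forever. All the selected cuts are GMI cuts.
\end{theorem}
\begin{proof}
Let $i := k+1$. We must show that at $Q_k$, both rules select
\begin{equation}
\label{eq:next}
t \geq -x_i/\omega_{k+9}.
\end{equation}
This is a split cut of $C_k$, and hence of $Q_k$. Indeed, if $x_i \leq 0$, it follows from $t \geq -x_i/\omega_{k+1}$. If $x_i \geq 1$, the other seven active constraints add up to $3\omega_{k+9} \, t \geq -(4-x_i) \geq -3x_i$.

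Since $\omega_{k+9} = (4-m)/(3h)$, the value of $t$ at $v$ falls short of \eqref{eq:next} by $\chi(m)h$. The normal vectors of \eqref{eq:next} and of the active constraints, written with coefficient one on $t$, have norms between $1$ and $1.001$. For the disjunction on $x_i$, the points \eqref{eq:chord} satisfy
\[
x^0_i = 0, \quad x^1_i = 1, \qquad x^0_j \geq m, \quad x^1_j = \omega_j/\omega_{k+9} \quad (j \neq i \text{ active}).
\]
As before, both are in $R$, with $x^0(J) \leq 3.952$ when $|J|=4$. We have $\psi(x^1) = -1/\omega_{k+9}$.

\emph{Efficacy rule.} The efficacy of \eqref{eq:next} is at least $\chi(m)h/1.001$. By Lemma~\ref{lemma:chord}, any cut from another disjunction has efficacy at most $(\chi(m)-0.02)h$, which is smaller.

For the disjunction on $x_i$, let $v' = (x',t')$ be the orthogonal projection of $v$ on the hyperplane of \eqref{eq:next}. The gradient of $x_i$ has norm at most $\sqrt 7$, so each of the eight coordinates of $x'$ differs from that of $\xi$ by at most $7h/\omega_{k+9} < 10^{-7}$. The point $y := (x' - x'_i x^1)/(1-x'_i)$ has $y_i = 0$, and its coordinates differ from those of $x^0$ by less than $10^{-6}$. Hence $y \in R$ and $\psi(y)=0$. It follows that
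\[
v' = (1-x'_i)\,(y,0) + x'_i\,(x^1,\psi(x^1))
\]
is a convex combination of points of $Q_k$ that satisfy the disjunction. Any cut valid at $v'$ has efficacy at most $\norm{v-v'}$ at $v$, and by the Cauchy--Schwarz inequality only \eqref{eq:next} attains this value.

\emph{Corner rule.} Let $s_j := t + x_j/\omega_j$ be the slacks of the active constraints, and let $\nu_j \in [1,1.001]$ be the norms of their normals. A split cut of $C_k$ that removes $v$ has the form $\sum_j \gamma_j s_j \geq 1$ with $\gamma \geq 0$. Since a point of $C_k$ has depth $\min_j s_j/\nu_j$, the cut has depth $1/\sum_j \gamma_j\nu_j$. At $(\xi,-h+\tau h)$, all slacks equal $\tau h$. By Lemma~\ref{lemma:chord}, cuts from other disjunctions thus have depth at most $(\chi(m)-0.02)h$, while \eqref{eq:next} has depth at least $\chi(m)h/1.001$.

One extreme ray of $C_k$ passes through $(x^1,\psi(x^1))$. The other seven pass through the points with $t=0$, $x_j=4$ for one $j \neq i$, and all other coordinates zero. These eight points have $x_i \in \{0,1\}$ and satisfy \eqref{eq:next} with equality. So \eqref{eq:next} is the intersection cut~\cite{Balas} of the disjunction on $x_i$, which is the GMI cut from the tableau row of $x_i$. Any other cut from this disjunction has coefficients $\gamma_j$ that are at least as large, and one that is larger, so it is strictly shallower.

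By induction, both rules generate the sequence $Q_k$, whose lower bounds are $-1/\omega_{k+8} \in (-10^{-4},0)$.
\end{proof}

On the same instance, Corollary~\ref{cor:rate} shows that selection by depth brings the lower bound within $\eps$ of $1/50$ after polylogarithmically many cuts. So does any rule that alternates between a deep cut and the most efficacious one.

\section{Conclusion}
\label{sect:conclusion}

We have shown that depth is a selection criterion with a guarantee. On minimax formulations, (i) the deepest split cut is always nearly as deep as the hull, (ii) in fixed dimension, picking deep cuts regularly is both necessary and sufficient for halving the distance to the hull at polynomial intervals, and (iii) efficacy can make almost no progress with access to the same cuts. The results have limits. The degree of the polynomial grows with the dimension, we do not know how to find deep cuts cheaply when the dimension is large, and a deep cut need not remove the current optimal vertex.

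For a formulation that is not in minimax form, the constant in Corollary~\ref{cor:rate} depends on $\kappa$ and $D/r$. We do not know whether selection by depth can then need exponentially many cuts in fixed dimension, that is, whether the extra variable in Corollary~\ref{cor:any} is necessary.

The other natural measure discussed in~\cite{DM,PY} is the volume that a cut removes. By Corollary~\ref{cor:char}, selection by volume halves the distance at polynomial intervals exactly when it picks deep cuts often enough. Whether it does so is open. So is the convergence of the rule that picks the deepest cut among those that remove the optimal vertex.

Finally, we do not know the best dependence on $p$ and on $D/\eps$ in Theorem~\ref{thm:deep}. In view of Theorem~\ref{thm:efficacy}, it would also be useful to have an approximation of depth that costs little more than the corner formula, yet stays within a polynomial factor of the true value.

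\end{document}
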